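# Predicting the Status of a Gaussian Homogeneous System from a Few Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be an $m\times n$ standard Gaussian matrix, with $n$ large. We show that a constant number of projections onto its null space predicts whether $Ax=0,\ x>0$ is feasible, with any prescribed positive error probability. This holds even for $m=n/2$, where both answers are equally likely. For every $t$ we determine, up to $O(n^{-\gamma})$ for an absolute $\gamma>0$, the least error probability attainable with $t$ adaptive projections. The prediction comes without a certificate.

**Keywords:** linear homogeneous systems, Basic Procedure, average case, query complexity, Wendel's theorem

**Contents**

1. Introduction
2. Preliminaries
3. More on the score
4. The Decision Procedure
5. Exploiting the score
6. Numerical values
7. Concluding remarks

## 1 Introduction

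Chubanov's method [4] determines the status, feasible or infeasible, of the system

$$Ax=0,\quad x>0, \tag{1}$$

where $A$ has size $m\times n$ and $1\le m<n$. Let $P_A$ be the orthogonal projection onto the null space of $A$. Stiemke's alternative says that (1) is infeasible exactly when

$$P_Ay=0,\quad y\ge0,\quad y\ne0 \tag{2}$$

is solvable. The Basic Procedure (BP) of the method learns about $A$ through one projection $y\mapsto P_Ay$ per iteration.

Roos [15] reduced the number of iterations by projecting an average of many unit vectors at once, and by using sharper cuts. He tested this on random matrices with $m=n/2$. For $n=1250$ the average iteration count dropped from over two million to about 1600. Once arbitrary vectors may be projected, one can ask how much a single projection reveals about the status of such a system, and which vector reveals most. We answer both questions when the entries of $A$ are independent standard Gaussians. This is assumed throughout the paper; the entries in [15] are uniformly distributed.

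The shape $m=n/2$ is the critical one. By Wendel's theorem [17],

$$\Pr[(1)\text{ is feasible}]=2^{1-n}\sum_{i\ge m}\binom{n-1}{i}=\Phi(\lambda)+O(n^{-1/2}),\qquad \lambda:=\frac{n-2m}{\sqrt n}, \tag{3}$$

where $\Phi$ is the standard normal distribution function. For bounded $\lambda$ the status is in doubt, and the margin of the system is only of order $n^{-1/2}$.

To state the results, put

$$\psi(\rho)=\frac2\pi\Big(\sqrt{1-\rho^2}+\rho\arcsin\rho\Big),\qquad V(r)=4\int_r^1(\psi(\rho)-\rho)\,d\rho,$$

and let $\rho_0=0$, $\rho_{t+1}=\psi(\rho_t)$. We prove the following, where $\gamma>0$ is an absolute constant.

- **A conditional form of (3).** Let $|\lambda|\le\log n$. After any $t\le n^\gamma$ adaptive projections, the conditional probability of feasibility is $\Phi(Y_t/\sqrt{V(r_t)})$, up to a mean error $O(n^{-\gamma})$. The numbers $Y_t$ and $r_t\le\rho_t$ are computed explicitly from the observed vectors (Theorem 4.3).
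- **The optimal error probability.** We determine it up to $O(n^{-\gamma})$ for all $m$, $n$ and $t$ (Theorem 4.4). For $m=n/2$ it is
$$\frac1\pi\arcsin\sqrt{V(\rho_t)},$$
which is asymptotic to $\frac{9\pi}{2\sqrt5}\,t^{-5/2}$ as $t\to\infty$. For large $n$, one projection gives the right answer with probability about 91%, two give about 95%, and eight give more than 99%.
- **Nearly linear time.** For any fixed positive error probability and large $n$, the status is predicted in $O(mn\log n)$ operations (Corollary 5.1). In contrast, for bounded $\lambda$ a bounded number of projections yields a solution of (1) or (2) only with probability $o(1)$ (Corollary 5.2).

Formula (3) and its extensions to other cones [1, 6] give the probability of feasibility, but do not say which instances are feasible. Algorithms that certify their answer have much larger cost bounds. The bounds for the basic procedures in [4, 14, 15] are powers of $n$. For linear separation with margin $\varepsilon$, the deterministic worst-case number of matrix-vector products is $\varepsilon^{-2/3}$ up to logarithms [10, 11], which is again a power of $n$ here. General linear programs are solved to accuracy $\varepsilon$ in expected time $n^{\omega+o(1)}\log(1/\varepsilon)$, where $\omega$ is the matrix multiplication exponent [9]. We know of no earlier method that predicts the status at the threshold, with arbitrarily small error, in nearly linear time.

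Several of our tools are borrowed. Conditioning a random matrix on adaptive products is standard [2, 5]. Our choice of vectors is a form of orthogonal approximate message passing [12], and Lemma 3.2 parallels the optimality of posterior-mean iterations proved in [3, 13]. We also use Gordon's comparison theorem [7, 16]. The results of [3, 13] are laws of large numbers, which do not notice a change of $O(\sqrt n)$ in $m$. The status is decided at that finer scale, and the new part of our work is to identify the fluctuation that decides it.

Section 2 defines the score $Y_t$. Section 3 shows that, for every procedure, it behaves like a Brownian motion observed at time $1-V(r_t)$. Section 4 shows that its final sign is the status, and derives the main theorems. Sections 5 and 6 give consequences and numerical values, and Section 7 lists open questions.

## 2 Preliminaries

Let $e$ be the all-one vector and $\mathcal N_A$ the null space of $A$. On $\mathbf R^n$ we use the normalized inner product and norm

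$$\langle x,y\rangle=\frac{x^Ty}{n},\qquad \|x\|^2=\langle x,x\rangle,$$

so that $\|e\|=1$. The ordinary Euclidean norm is $\|\cdot\|_2$. Scalar functions act on vectors entrywise. The letter $\zeta$ denotes a standard Gaussian independent of everything else. For $s\ge0$ define

$$f(h,s)=\mathbf E\,|h+\sqrt s\,\zeta|,\qquad F(h,s)=\mathbf E\,\big[(h+\sqrt s\,\zeta)\,|h+\sqrt s\,\zeta|\big].$$

For $s>0$ and $u=h/\sqrt s$ these are

$$f=h(2\Phi(u)-1)+2\sqrt s\,\Phi'(u),\qquad F=(h^2+s)(2\Phi(u)-1)+2h\sqrt s\,\Phi'(u).$$

As functions of $h$, $f$ is even and 1-Lipschitz, $F$ is odd, and $\partial_hF=2f$. Also $\mathbf Ef(h+c\zeta,s)=f(h,s+c^2)$, and likewise for $F$.

The function $\psi$ is increasing and 1-Lipschitz on $[0,1]$. The difference $\Delta(\rho):=\psi(\rho)-\rho$ satisfies

$$\Delta(1)=0,\qquad \Delta'(\rho)=-\frac2\pi\arccos\rho,\qquad \Delta''(\rho)=\frac{2}{\pi\sqrt{1-\rho^2}}. \tag{4}$$

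Hence $\rho_t$ increases strictly to 1. Recursions of this kind are familiar from deep networks [8].

**Lemma 2.1** *Let $(H,H')$ be centered and jointly Gaussian, with variances $r,r'\le1$ and covariance $\rho$. Then*

$$\mathbf E\,f(H,1-r)f(H',1-r')=\psi(\rho),\qquad \mathbf E\,F(H,1-r)^2=4\int_0^r\psi. \tag{5}$$

*Moreover, $V(0)=1$, $V(1-\delta)=O(\delta^{5/2})$, and*

$$1-\rho_t\sim\frac{9\pi^2}{8t^2},\qquad V(\rho_t)\sim\frac{81\pi^4}{20t^5}\qquad(t\to\infty). \tag{6}$$

**Proof:** Add independent Gaussians to $H$ and $H'$ to obtain standard Gaussians $X,X'$ with correlation $\rho$. The first identity is then the classical formula $\mathbf E|XX'|=\psi(\rho)$. The expectation $\mathbf E[X|X|\,X'|X'|]$ vanishes at $\rho=0$, and by Gaussian integration by parts its derivative in $\rho$ is $4\psi(\rho)$. This gives the second identity. At $r=1$ it reads $4\int_0^1\psi=\mathbf EX^4=3$, so $V(0)=1$.

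By (4), $\Delta(1-\delta)\sim\frac{4\sqrt2}{3\pi}\delta^{3/2}$ as $\delta\to0$. Therefore $V(1-\delta)\sim\frac{32\sqrt2}{15\pi}\delta^{5/2}$, and the increments of $(1-\rho_t)^{-1/2}$ tend to $\frac{2\sqrt2}{3\pi}$. This proves (6). $\square$

A *$t$-step procedure* knows $m$ and $n$, chooses vectors $y^1,\dots,y^t$ one after another, and receives $P_Ay^j$ in step $j$. It has no other access to $A$. It may use unlimited computation and random bits, which we regard as drawn in advance. The BP of [15], run for $t-1$ iterations, is an example.

Let $R=2P_A-I$. Put $S_0=\{0\}$, let $q_j$ be the normalized component of $y^j$ orthogonal to $S_{j-1}$, and define

$$\alpha_j=\langle q_j,Rq_j\rangle,\qquad g_j=\frac{Rq_j-\alpha_jq_j}{\sqrt{1-\alpha_j^2}},\qquad S_j=S_{j-1}+\operatorname{span}(q_j,g_j).$$

The space $S_j$ is invariant under $R$, and after step $j$ the procedure knows $R$ on $S_j$. A query $y^j\in S_{j-1}$ is therefore useless, and we assume it is replaced by one outside $S_{j-1}$. The vectors $q_1,g_1,q_2,g_2,\dots$ are orthonormal.

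**Lemma 2.2** *Let $j<\min(m,n-m)$. Given the first $j-1$ steps, $\alpha_j$ and $g_j$ are independent. The vector $g_j$ is a uniform unit vector orthogonal to $S_{j-1}$ and $q_j$. The number $\alpha_j$ is distributed as $(X-X')/(X+X')$, where $X,X'$ are independent chi-square variables with $n-m-j+1$ and $m-j+1$ degrees of freedom.*

*Given the first $j$ steps, $\mathcal N_A\cap S_j^\perp$ is a uniform subspace of codimension $m-j$ in $S_j^\perp$, and $\mathcal N_A\cap S_j$ has the orthonormal basis*

$$z_i=\sqrt{\tfrac{1+\alpha_i}2}\,q_i+\sqrt{\tfrac{1-\alpha_i}2}\,g_i,\qquad i\le j.$$

**Proof:** We use induction, starting from the fact that $\mathcal N_A$ is uniform. The number $(1+\alpha_j)/2=\|P_Aq_j\|^2$ is the squared length of the projection of a fixed unit vector onto a uniform subspace of $S_{j-1}^\perp$. So it has the law of $X/(X+X')$.

Orthogonal maps of $S_{j-1}^\perp$ that fix $q_j$ preserve the law of this subspace and the value of $\alpha_j$. This gives the claim on $g_j$. Those that also fix $g_j$ preserve the outcome of step $j$, which gives the claim on $\mathcal N_A\cap S_j^\perp$. Finally, $R$ acts on $\operatorname{span}(q_j,g_j)$ as the reflection in the line through $z_j$. $\square$

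We attach some bookkeeping to every procedure. Start with $G_0=0$ and $r_0=0$. In step $j$ put

$$u^j=f(G_{j-1},1-r_{j-1}),$$

and let $c_j$ be the number nearest to $\langle q_j,u^j\rangle$ that satisfies $r_{j-1}+c_j^2\le\rho_j$. Then put

$$G_j=G_{j-1}+c_jg_j,\qquad r_j=r_{j-1}+c_j^2.$$

Both $c_j$ and $r_j$ are known before the $j$-th projection is received. We call step $j$ *greedy* if $y^j=u^j$. The *score* after $j$ steps is

$$Y_j=\sqrt n\Big(\big\langle e,F(G_j,1-r_j)\big\rangle+\sum_{i\le j}\alpha_ic_i^2\Big)+(1-r_j)\lambda. \tag{7}$$

In particular $Y_0=\lambda$.

**Example 2.3** *The experiments in [15] start from $y=e/n$. Up to scaling this is a greedy step, with $q_1=e$ and $c_1^2=2/\pi$. If $z=P_Ae$, then $\alpha_1=2\langle e,z\rangle-1$, and $g_1$ is $z$ standardized to mean 0 and variance 1. For $m=n/2$,*

$$Y_1=\sqrt n\Big(\tfrac2\pi\,\alpha_1+\big\langle e,F\big(\sqrt{2/\pi}\,g_1,\,1-\tfrac2\pi\big)\big\rangle\Big).$$

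*This number is available before the first iteration of the BP. For large $n$ its sign gives the status with probability about 0.91.*

## 3 More on the score

Until Theorem 4.4 we assume that $n$ is large and $|\lambda|\le\log n$. We consider an arbitrary procedure with $T=\lfloor n^\theta\rfloor$ steps, where $\theta>0$ is a small absolute constant.

We write $O^*(x)$ for a quantity bounded in absolute value by $CT^Cx$. A quantity is *negligible* if it is $O^*(n^{-a})$, and $x\approx y$ means that $x-y$ is negligible. Here $C$ and $a$ denote positive absolute constants, which do not depend on $\theta$, the procedure or the step. Only finitely many such bounds occur, and we fix $\theta$ so small that each negligible bound is below $T^{-10}$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every fixed power of $1/n$.

Let $\Pi_j$ be the orthogonal projection onto $S_{j-1}+\operatorname{span}(q_j)$. By Lemma 2.2 we may write

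$$g_j=\xi_j'/\|\xi_j'\|,\qquad \xi_j'=\xi_j-\Pi_j\xi_j, \tag{8}$$

where $\xi_j$ is a standard Gaussian vector independent of $\alpha_j$ and of the earlier steps. To construct $\xi_j$, give $g_j$ an independent random length and add an independent Gaussian vector in the range of $\Pi_j$. Let $\mathcal F_j$ be the information in the first $j$ steps and in $\xi_1,\dots,\xi_j$. Lemma 2.2 remains valid given this information.

We also add a fictitious step $T+1$, which does not involve $A$. Let $\Pi_{T+1}$ project onto $S_T$, and draw fresh standard Gaussian vectors $\xi_{T+1}\in\mathbf R^n$ and $\eta\in\mathbf R^{m-T}$. Define $g_{T+1}$ by (8), and put

$$\frac{1-\alpha_{T+1}}2=\frac{\|\eta\|_2^2}{\|\xi_{T+1}'\|_2^2},\qquad c_{T+1}=\sqrt{1-r_T},\qquad r_{T+1}=1. \tag{9}$$

Define $u^{T+1}$, $G_{T+1}$ and $Y_{T+1}$ as before. There is no vector $q_{T+1}$.

For $b\in\mathbf R^{T+1}$ let $G(b)=\sum_jb_jg_j$, and let $b^{<i}$ be $b$ with the entries of index at least $i$ replaced by zero.

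**Lemma 3.1** *W.o.p. the following hold for all $i\le T$, $j\le T+1$, all $b,b'$ in the Euclidean unit ball, and all $s,s'\in[0,1]$.*

*(i) The numbers $\alpha_j$, $\|\Pi_j\xi_j\|$, $\|\xi_j'\|-1$ and $\|g_j-\xi_j\|$ are $O^*(n^{-1/2})$. The entries of $\xi_j$ and $g_j$ are $O^*(1)$.*

*(ii) Let $\varphi(h,h')$ be one of $hf(h',s)$, $\ f(h,s)f(h',s')$ and $\mathbf E\,[F(h+\sqrt{s'}\zeta,s)^2]$. Then*

$$\langle e,\varphi(G(b),G(b'))\rangle=\mathbf E\,\varphi(H,H')+O^*(n^{-1/2}),$$

*where $(H,H')$ is centered Gaussian with variances $\|b\|_2^2$, $\|b'\|_2^2$ and covariance $b^Tb'$. In particular, $\langle g_j,f(G(b),s)\rangle=O^*(n^{-1/2})$.*

*(iii)* $\ \langle q_i,f(G(b),s)\rangle=\big\langle q_i,f\big(G(b^{<i}),\,s+\|b-b^{<i}\|_2^2\big)\big\rangle+O^*(n^{-1/2}).$

**Proof:** Part (i) follows from Gaussian and chi-square tail bounds, since $\Pi_j$ has rank at most $2T$. For the entries of $g_j$ use $\|g_j-\xi_j\|_\infty\le\sqrt n\,\|g_j-\xi_j\|$.

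All functions in (ii) and (iii) are $O^*(1)$-Lipschitz on the relevant range. By (i) we may therefore replace each $g_j$ by $\xi_j$. First fix $b,b',s,s'$.

The left side of (ii) is now an average of independent, identically distributed terms. Truncate the entries of the $\xi_j$ at $\pm\log n$. W.o.p. this changes no entry, and it changes the expectations by $O(1/n)$. The truncated terms are $O^*(1)$, so Hoeffding's inequality applies.

For (iii), condition on $\mathcal F_{i-1}$, which determines $q_i$. The left side is an $n^{-1/2}$-Lipschitz function of the Gaussian vector $(\xi_i,\dots,\xi_{T+1})$ in the Euclidean norm. Its mean is the first term on the right, so Gaussian concentration applies.

In both cases an error bound $O^*(n^{-1/2})$ fails with probability at most $\exp(-T^3)$. Now take a union bound over a net of mesh $n^{-2}$ for $(b,b',\sqrt s,\sqrt{s'})$, which has $\exp(O(T\log n))$ points, and extend by Lipschitz continuity. The last claim in (ii) holds because $f$ is even. $\square$

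In this section and the next, approximate equalities between random quantities are asserted on the event of Lemma 3.1.

**Lemma 3.2** *For $i\le\min(j,T)$ and $j\le T+1$ one has $c_i\approx\langle q_i,u^j\rangle$. Moreover $\|\Pi_ju^j\|^2\approx r_{\min(j,T)}$. If step $j\le T$ is greedy, then $r_j\approx\psi(r_{j-1})$.*

**Proof:** Put $\tilde c_i=\langle q_i,u^i\rangle$. Lemma 3.1 and (5) give

$$\langle q_i,u^j\rangle\approx\tilde c_i,\qquad \langle g_i,u^j\rangle\approx0,\qquad \|u^j\|^2\approx\psi(r_{j-1}).$$

For $j\le T$, Bessel's inequality now shows that, up to negligible terms,

$$r_{j-1}+\tilde c_j^2\le\sum_{i\le j}\tilde c_i^2\le\psi(r_{j-1})\le\rho_j.$$

Hence $c_j\approx\tilde c_j$, which proves the first claim. The second follows by expanding $\Pi_ju^j$ in the vectors $q_i$ and $g_i$. In a greedy step $\Pi_ju^j=u^j$, which gives the third. $\square$

The next lemma is the central computation. The variance of a step depends on the chosen vector only through $r_j$.

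**Lemma 3.3** *For $j\le T+1$ one has*

$$Y_j-Y_{j-1}\approx c_j^2(\sqrt n\,\alpha_j-\lambda)+Z_j, \tag{10}$$

*where, given $\mathcal F_{j-1}$, the variable $Z_j$ has mean zero and*

$$\operatorname{Var}Z_j\approx4\int_{r_{j-1}}^{r_j}\psi-4c_j^2\,r_{\min(j,T)}. \tag{11}$$

*For $j\le T$, w.o.p. the conditional law of the right side of (10) is at negligible Wasserstein-1 distance from $N(0,V(r_{j-1})-V(r_j))$.*

**Proof:** Write $c=c_j$, $s=1-r_j$ and $w=\Pi_ju^j$. By (8),

$$\xi_j-g_j=\Pi_j\xi_j+(\|\xi_j'\|-1)g_j.$$

Since $\partial_hF=2f$ is Lipschitz, Taylor's formula and Lemma 3.1(i) give

$$\langle e,F(G_{j-1}+c\xi_j,s)-F(G_j,s)\rangle=2c\,\langle f(G_j,s),\xi_j-g_j\rangle+O^*(1/n).$$

The multiple of $g_j$ contributes $O^*(1/n)$, by Lemma 3.1(i) and (ii). Parts (ii) and (iii), applied to each basis vector of the range of $\Pi_j$, give $\|\Pi_jf(G_j,s)-w\|=O^*(n^{-1/2})$. So the right side equals $2c\langle w,\xi_j\rangle+O^*(1/n)$. This proves (10) with

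$$Z_j=\sqrt n\,\Big(\langle e,F(G_{j-1}+c\xi_j,s)-F(G_{j-1},s+c^2)\rangle-2c\langle w,\xi_j\rangle\Big).$$

Given $\mathcal F_{j-1}$, this is a sum of $n$ independent centered terms, one per coordinate. By Lemma 3.1(ii) and (5), the part involving $F$ has variance $\approx4\int_{r_{j-1}}^{r_j}\psi$. The linear part has variance $4c^2\|w\|^2$. Since $\mathbf E[\zeta F(h+c\zeta,s)]=2cf(h,s+c^2)$, twice the covariance of the two parts is

$$-8c^2\langle w,u^j\rangle=-8c^2\|w\|^2.$$

Lemma 3.2 now gives (11).

For the last claim we use a standard bound, obtained by Lindeberg replacement and smoothing. A sum of independent centered variables $X_l$ is within Wasserstein-1 distance $C(\sum_l\mathbf E|X_l|^3)^{1/3}$ of the centered Gaussian with the same variance.

Since $\|w\|\le2$, at most $4\sqrt n$ coordinates have $|w_l|>n^{1/4}$. Delete the $F$-part of their terms. This changes $Z_j$ by $O^*(n^{-1/4})$ in $L^2$ and makes these terms exactly Gaussian. The third absolute moments of the other terms sum to $O^*(n^{-1/4})$. So $Z_j$ is at negligible distance from a centered Gaussian with variance (11).

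For $j\le T$, Lemma 2.2 gives $\sqrt n\,\alpha_j\approx(X-X')/\sqrt n$ w.o.p. By the same bound, $\sqrt n\,\alpha_j-\lambda$ is at negligible distance from $N(0,2)$. It is conditionally independent of $Z_j$. As $c_j^2=r_j-r_{j-1}$, the variances add up to

$$4\int_{r_{j-1}}^{r_j}\psi-4c_j^2r_j+2c_j^4=4\int_{r_{j-1}}^{r_j}\psi-2(r_j^2-r_{j-1}^2)=V(r_{j-1})-V(r_j).\qquad\square$$

**Lemma 3.4** *Let $0\le i\le j\le T$ and $0\le v\le V(\rho_j)$. Let $\varphi:\mathbf R\to[0,1]$ be $O^*(1)$-Lipschitz; it may depend on $\mathcal F_i$. For $i\le l\le j$ put*

$$\varphi_l=\mathbf E_\zeta\,\varphi\big(Y_l+\sqrt{V(r_l)-v}\,\zeta\big).$$

*Then $\mathbf E\,\big|\mathbf E[\varphi_j\mid\mathcal F_i]-\varphi_i\big|$ is negligible.*

**Proof:** The square root exists because $r_l\le\rho_j$. Given $\mathcal F_{l-1}$ the number $r_l$ is known, so $\varphi_l$ is a fixed $O^*(1)$-Lipschitz function of $Y_l$. If $Y_l-Y_{l-1}$ had exactly the law $N(0,V(r_{l-1})-V(r_l))$, the conditional mean of $\varphi_l$ would be $\varphi_{l-1}$. By Lemma 3.3 and the boundedness of $\varphi$, the mean absolute error is negligible. Now sum over $l$. $\square$

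## 4 The Decision Procedure

Algorithm 1 takes $t$ greedy steps and answers according to the sign of the score.

```
Algorithm 1: status = DECISION PROCEDURE(P_A, t)

1:  INITIALIZE: G = 0; r = 0; sigma = 0; S = {0}
2:  for j = 1, ..., t do
3:      y = f(G, 1 - r)
4:      q = normalized component of y orthogonal to S
5:      w = 2 P_A q - q;   alpha = <q, w>
6:      g = (w - alpha q) / sqrt(1 - alpha^2)
7:      c = min( <q, y>, sqrt(rho_j - r) )
8:      G = G + c g;   r = r + c^2;   sigma = sigma + alpha c^2
9:      S = S + span(q, g)
10: Y = sqrt(n) ( <e, F(G, 1 - r)> + sigma ) + (1 - r) lambda
11: if Y > 0 return "feasible" else return "infeasible"
```

If the component in line 4 is zero, a fixed rule picks a unit vector orthogonal to $S$.

So far the score has not been related to feasibility. The link is that a solution of (1) leads, through Gordon's theorem, to an approximate solution of $b_i=\langle q_i,|G(b)|\rangle$. We first show that these equations pin down the vector $c=(c_1,\dots,c_{T+1})$. The procedure is still arbitrary.

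**Lemma 4.1** *Let $\|b\|_2=1$, $b_{T+1}\ge0$, and $b_i\approx\langle q_i,|G(b)|\rangle$ for all $i\le T$. Then $\|b-c\|_2$ is negligible.*

**Proof:** For $0\le j\le T$ put

$$s_j=\sum_{i\le j}b_i^2,\qquad d_j^2=\sum_{i\le j}(b_i-c_i)^2,\qquad D_j=s_j-r_j,\qquad \delta_j=1-r_j.$$

By (6), $\delta_j\ge\delta_T\ge a/T^2$.

Let $\bar u^j=f(G(b^{<j}),1-s_{j-1})$. Two applications of Lemma 3.1(iii) give $b_i\approx\langle q_i,\bar u^i\rangle\approx\langle q_i,\bar u^j\rangle$ for $i\le j$. With Lemma 3.2 we get $b_i-c_i\approx\langle q_i,\bar u^j-u^j\rangle$. Apply Bessel's inequality, and evaluate $\|\bar u^j-u^j\|^2$ by Lemma 3.1(ii) and (5). Writing $s,r,d,D,\delta$ for the values at index $j-1$, we obtain

$$d_j^2\le d^2+\Delta(s)+\Delta(r)-2\Delta\Big(\frac{s+r-d^2}2\Big)+\varepsilon^2,$$

where $\varepsilon>0$ is negligible and independent of $j$.

Suppose that $|D|\le\delta/2$, and let $\mu=(s+r)/2$. By (4) and the convexity of $\Delta$,

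$$\Delta(s)+\Delta(r)-2\Delta(\mu)\le\frac{CD^2}{\sqrt\delta},\qquad 2\Delta(\mu)-2\Delta\Big(\mu-\frac{d^2}2\Big)\le\Delta'(\mu)d^2\le-a\sqrt\delta\,d^2,$$

where we may take $a\le1$. Since $d\le d_j$, it follows that

$$d_j\le C_0\,\frac{|D_{j-1}|+\varepsilon}{\sqrt{\delta_{j-1}}} \tag{12}$$

with an absolute constant $C_0\ge1$.

Let $M_j=\varepsilon+\max_{i\le j}|D_i|$, so $M_0=\varepsilon$. For $i<j$ the Cauchy–Schwarz inequality gives

$$|D_j|\le|D_i|+2\sqrt{\delta_i-\delta_j}\,d_j+d_j^2.$$

As long as $M_{j-1}\le\delta_T/(4C_0^2)$, inequality (12) applies and yields

$$|D_j|+\varepsilon\le M_i+\Bigg(2C_0\sqrt{\frac{\delta_i-\delta_j}{\delta_{j-1}}}+\frac14\Bigg)M_{j-1}. \tag{13}$$

Put $\beta=1+(8C_0)^{-2}$, and group the indices into blocks according to which interval $(\beta^{-l-1},\beta^{-l}]$ contains $\delta_j$. There are $O(\log T)$ blocks. If $i$ is the first index of the block of $j$, the bracket in (13) is at most $1/2$, so $M_j\le2M_i$ by induction. On entering a new block, (13) with $i=j-1$ gives $M_j\le(2C_0+2)M_{j-1}$.

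Thus $M_j\le CT^C\varepsilon$. This is negligible, so the condition for (13) persists up to $j=T$. By (12), $d_T$ is negligible. Finally $|b_{T+1}-c_{T+1}|\le\sqrt{|D_T|}$, because both numbers are nonnegative. $\square$

We use Gordon's theorem in the following form. Let $\mathcal X\subset\mathbf R^d$ be compact, and let $B\in\mathbf R^{p\times d}$, $\xi\in\mathbf R^d$ and $\eta\in\mathbf R^p$ have independent standard Gaussian entries. Then

$$\Pr[\exists x\in\mathcal X:\ Bx=0]\le2\Pr[\exists x\in\mathcal X:\ \xi^Tx\ge\|\eta\|_2\|x\|_2]. \tag{14}$$

Indeed, the Gaussian min-max comparison [7, 16], which needs no convexity, states that

$$\Pr\Big[\min_{x\in\mathcal X}\|Bx\|_2<\tau\Big]\le2\Pr\Big[\min_{x\in\mathcal X}\big(\|\eta\|_2\|x\|_2-\xi^Tx\big)\le\tau\Big],$$

and we let $\tau\downarrow0$.

Let $\mathbf 1_{\rm feas}$ be the indicator of feasibility of (1), and put

$$\pi_j=\Phi\big(Y_j/\sqrt{V(r_j)}\big).$$

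**Lemma 4.2** *Suppose that all steps $j$ with $T/2<j\le T$ are greedy. Then*

$$\Pr[\mathbf 1_{\rm feas}\ne\mathbf 1_{Y_T>0}]=O(1/T),\qquad \mathbf E\,|\mathbf 1_{\rm feas}-\pi_T|=O(1/T).$$

**Proof:** By Lemma 3.2, $r_T\ge\rho_{\lceil T/2\rceil}$ up to a negligible term. So $\delta:=1-r_T=O(T^{-2})$ and $V(r_T)=O(T^{-5})$ w.o.p.

Condition on $\mathcal F_T$. Consider the compact set of vectors $x\ge0$ with $\|x\|=1$ that have the form

$$x=\sum_{j\le T}b_jz_j+x',\qquad x'\in S_T^\perp.$$

If (1) is feasible, one of them has $x'\in\mathcal N_A\cap S_T^\perp$. By Lemma 2.2 this subspace is distributed as the kernel of a Gaussian map from $S_T^\perp$ to $\mathbf R^{m-T}$. Apply (14) to the set of all $x'$, and use (9). It follows that $\Pr[(1)\text{ feasible}\mid\mathcal F_T]\le2\Pr[\mathcal E\mid\mathcal F_T]$, where $\mathcal E$ is the event that one of these vectors satisfies

$$\langle g_{T+1},x\rangle\ge\sqrt{\tfrac{1-\alpha_{T+1}}2}\;\|x'\|.$$

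Suppose that $\mathcal E$ occurs, together with the event of Lemma 3.1. Put $b_{T+1}=\|x'\|$ and $G=G(b)$, so that $\|b\|_2=\|G\|=1$. With $G^+=\max(G,0)$ we have

$$\|G^+\|\ge\langle G^+,x\rangle\ge\langle G,x\rangle\ge\sum_{j\le T+1}b_j^2\sqrt{\tfrac{1-\alpha_j}2}=\frac1{\sqrt2}\Big(1-\frac12\sum_j\alpha_jb_j^2\Big)+O^*(1/n). \tag{15}$$

Since $2\|G^+\|^2=1+\langle G,|G|\rangle$, squaring gives

$$\Lambda(b):=\sqrt n\Big(\langle G(b),|G(b)|\rangle+\sum_j\alpha_jb_j^2\Big)\ge-O^*(n^{-1/2}).$$

By Lemma 3.1(ii), $\langle G,|G|\rangle\approx0$. So (15) also gives

$$\|x-\sqrt2\,G^+\|^2=1+2\|G^+\|^2-2\sqrt2\,\langle G^+,x\rangle\approx0.$$

Now $\sqrt2\,G^+=(G+|G|)/\sqrt2$ and $\langle q_i,G\rangle=0$. Taking inner products with $q_i$, we find $b_i\approx\langle q_i,|G(b)|\rangle$ for $i\le T$. By Lemma 4.1, $\|b-c\|_2$ is negligible.

Throughout the unit ball, Lemma 3.1 gives

$$\partial_j\Lambda(b)=2\sqrt n\big(\langle g_j,|G(b)|\rangle+\alpha_jb_j\big)=O^*(1).$$

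Hence $\Lambda(b)\approx\Lambda(c)=Y_{T+1}$, and so $Y_{T+1}\ge-1/(2T)$. We conclude that, up to a negligible term,

$$\Pr[(1)\text{ feasible},\ Y_T<-1/T]\le2\Pr[Y_{T+1}-Y_T\ge1/(2T)]. \tag{16}$$

Apply Lemma 3.3 with $j=T+1$. By (9) and chi-square tail bounds, the first term in (10) is $O(\delta\log n)=o(1/T)$ w.o.p. Since $\psi\le1$, the right side of (11) is at most $4\delta^2=O(T^{-4})$. Chebyshev's inequality shows that (16) is $O(T^{-2})$.

Next exchange $\mathcal N_A$ with its orthogonal complement. This changes the signs of $R$, $\lambda$, $\alpha_j$, $g_j$ and $G_j$ for $j\le T$, and leaves $q_j$, $u^j$ and $c_j$ unchanged. So it changes the sign of $Y_T$. The argument above used only the existence of a nonzero nonnegative vector in the subspace. By (2) it therefore also gives

$$\Pr[(1)\text{ infeasible},\ Y_T>1/T]=O(T^{-2}).$$

It remains to consider $|Y_T|\le1/T$. Use Lemma 3.4 with $i=0$, $j=T$, $v=0$, and a $T$-Lipschitz function $\varphi$ that equals 1 on $[-2/T,2/T]$ and 0 outside $[-3/T,3/T]$. Then $\varphi_0=O(1/T)$. W.o.p., $|Y_T|\le1/T$ implies $\varphi_T\ge1/2$. Hence $\Pr[|Y_T|\le1/T]=O(1/T)$, which completes the first claim.

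The second claim follows, since $|Y_T|>1/T$ and $V(r_T)=O(T^{-5})$ imply $|\pi_T-\mathbf 1_{Y_T>0}|\le\Phi(-aT^{3/2})$. $\square$

We now reach the main results. In both, $\gamma>0$ and the constants in $O(\cdot)$ are absolute.

**Theorem 4.3** *Let $A$ be standard Gaussian, $|\lambda|\le\log n$ and $t\le n^\gamma$. For any $t$-step procedure, let $p_t$ be the conditional probability that (1) is feasible, given its $t$ steps. Then*

$$\mathbf E\,\Bigg|\,p_t-\Phi\Bigg(\frac{Y_t}{\sqrt{V(r_t)}}\Bigg)\Bigg|=O(n^{-\gamma}).$$

**Proof:** Take $\gamma=\theta/2$, so that $t\le T/2$. Continue the procedure with greedy steps up to step $T$. Lemma 4.2 gives $\mathbf E|\mathbf 1_{\rm feas}-\pi_T|=O(1/T)$.

In Lemma 3.4 take $i=t$, $j=T$, $v=V(\rho_T)$ and $\varphi(y)=\Phi(y/\sqrt v)$. This function is $O^*(1)$-Lipschitz by (6), and $\varphi_l=\pi_l$. So $\mathbf E\,|\mathbf E[\pi_T\mid\mathcal F_t]-\pi_t|$ is negligible.

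Together these bounds prove the claim with conditioning on $\mathcal F_t$. Since $\pi_t$ depends only on the $t$ steps, we may average out the auxiliary variables. $\square$

For $t=0$ the theorem gives $\Phi(\lambda)$, in agreement with (3). Wendel's formula was not used in the proof.

**Theorem 4.4** *Let $A$ be standard Gaussian. For all $1\le m<n$ and $t\ge0$, the least probability with which a $t$-step procedure misjudges the status of (1) is $\varepsilon_t(\lambda)+O(n^{-\gamma})$, where*

$$\varepsilon_t(\lambda)=\mathbf E\,\Phi\Bigg(-\frac{\big|\lambda+\sqrt{1-V(\rho_t)}\,\zeta\big|}{\sqrt{V(\rho_t)}}\Bigg).$$

*For $|\lambda|\le\log n$ and $t\le n^\gamma$, Algorithm 1 attains this value up to $O(n^{-\gamma})$. Moreover,*

$$\varepsilon_t(0)=\frac1\pi\arcsin\sqrt{V(\rho_t)}\sim\frac{9\pi}{2\sqrt5}\,t^{-5/2}\qquad(t\to\infty). \tag{17}$$

**Proof:** First let $|\lambda|\le\log n$ and $t\le n^\gamma$. Any procedure errs with probability at least $\mathbf E\min(p_t,1-p_t)$. By Theorem 4.3 this equals

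$$\mathbf E\min(\pi_t,1-\pi_t)+O(n^{-\gamma}),$$

and so does the error probability of answering by the sign of $Y_t$.

Use Lemma 3.4 with $i=0$, $j=t$, $v=V(\rho_t)$ and $\varphi(y)=\Phi(-|y|/\sqrt v)$. It gives $\mathbf E\varphi_t\approx\varphi_0=\varepsilon_t(\lambda)$. Now

$$\pi_t=\mathbf E_\zeta\,\Phi\Big(\big(Y_t+\sqrt{V(r_t)-v}\,\zeta\big)/\sqrt v\Big),$$

and $p\mapsto\min(p,1-p)$ is concave. Hence $\min(\pi_t,1-\pi_t)\ge\varphi_t$, which proves the lower bound.

Both sides of this last inequality differ from $\varphi(Y_t)$ by at most $\sqrt{(V(r_t)-v)/v}$. For Algorithm 1, Lemma 3.2 gives $r_t\approx\rho_t$ w.o.p., so this difference is negligible. This proves the upper bound.

For $t>n^\gamma$, run Algorithm 1 with $\lfloor n^\gamma\rfloor$ steps. For every $l\ge1$ we have $\varepsilon_l(\lambda)\le C\sqrt{V(\rho_l)}=O(l^{-5/2})$. So both the error of this run and $\varepsilon_t(\lambda)$ are $O(n^{-\gamma})$.

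For $|\lambda|>\log n$, answer by the sign of $\lambda$. By the exact formula in (3) and Hoeffding's inequality, this is right w.o.p. Also $\varepsilon_t(\lambda)\le\Phi(-|\lambda|)$, again by concavity.

Finally, $\varepsilon_t(0)$ is the probability that two centered Gaussians with correlation $\sqrt{1-V(\rho_t)}$ have opposite signs. This gives the formula in (17), and (6) gives its asymptotics. $\square$

## 5 Exploiting the score

The matrix $P_A$ need not be formed. We count arithmetic operations and evaluations of the square root, $\exp$ and $\Phi$.

**Corollary 5.1** *For every fixed $\varepsilon>0$ there is a deterministic algorithm that uses $O(mn\log n)$ operations and has the following property. For all large $n$, all $m<n$ and standard Gaussian $A$, it returns the status of (1) with probability at least $1-\varepsilon$.*

**Proof:** If $|\lambda|>\log n$, answer by the sign of $\lambda$. Otherwise run Algorithm 1 with a fixed $t\ge1$ such that $\sup_\lambda\varepsilon_t(\lambda)<\varepsilon/2$.

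Since $m/n\to1/2$, the standard bounds for Gaussian matrices place the nonzero singular values of $A/\sqrt n$ in $[1/4,2]$ w.o.p. The iteration $x\leftarrow x-A^TAx/(4n)$, started at $q$, then converges to $P_Aq$ with ratio at most $63/64$. So $O(\log n)$ iterations give accuracy $n^{-2}$.

By Lemmas 3.1 and 3.2, w.o.p. all divisors and square-root arguments in the exact run are bounded below by positive constants that depend only on $t$. The inexact projections therefore change all vectors and coefficients by $O(n^{-2})$, and the score by $O(n^{-3/2})$. Finally, Lemma 3.4 with $v=V(\rho_t)$ and the cutoff function from Lemma 4.2 gives $\Pr[|Y_t|\le1/T]=O(1/T)$. So the answer changes with probability $o(1)$. $\square$

The same number of projections does not suffice to prove the answer.

**Corollary 5.2** *Let $A$ be standard Gaussian, $t$ fixed and $\lambda$ bounded. The probability that a $t$-step procedure outputs a solution of (1) or (2) tends to zero as $n\to\infty$.*

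**Proof:** Add one step in which the output is projected. If the output is a solution, the status is then known, so $p_{t+1}\in\{0,1\}$. On the other hand, $Y_{t+1}$ is bounded in probability by Lemma 3.3, and $V(r_{t+1})\ge V(\rho_{t+1})>0$. So $\pi_{t+1}$ stays away from 0 and 1 in probability. Now apply Theorem 4.3. $\square$

The score also estimates how far the system is from changing its status. Define the signed margin

$$\kappa(A)=\max\Big\{\min_ix_i\ :\ Ax=0,\ e^Tx=n\Big\}.$$

It is positive exactly when (1) is feasible.

**Corollary 5.3** *Let $A$ be standard Gaussian, $t\ge0$ fixed and $\lambda$ bounded. For the score of Algorithm 1, the difference $\frac2\pi\sqrt n\,\kappa(A)-Y_t$ converges in distribution to $N(0,V(\rho_t))$ as $n\to\infty$.*

**Proof:** Passing to subsequences, we may assume that $\lambda$ converges. Run $T$ greedy steps. Lemma 3.4, with $i=t$, $j=T$, $v=0$ and test functions of $y-Y_t$, shows that $Y_T-Y_t$ has the stated limit. So it suffices to prove that $\frac2\pi\sqrt n\,\kappa(A)-Y_T\to0$ in probability.

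We have $q_1=e$. Put $\tau=\sqrt{(1+\alpha_1)/(1-\alpha_1)}$. By Lemma 2.2, $\mathcal N_A$ is spanned by $\tau e+g_1$ and $W=\mathcal N_A\cap S_1^\perp$, and $\tau$ is independent of $(g_1,W)$. Hence

$$\kappa(A)=1-M/\tau,\qquad M=-\max_{w\in W}\min_i\,(g_1+w)_i.$$

Fix $s\in\mathbf R$, and form a second subspace by replacing $\tau$ with $\tau(1-s/\sqrt n)$. It contains a positive vector exactly when $\sqrt n\,\kappa(A)>s$. On this subspace the greedy run is unchanged except for $\alpha_1=\tanh\log\tau$. Since $c_1^2=2/\pi$, its final score is $Y_T-2s/\pi+o(1)$ in probability.

The variable $\sqrt n\log\tau=\frac{\sqrt n}2(\log X-\log X')$ has a log-concave density. It converges weakly to a Gaussian of variance 2, and hence converges in total variation. A bounded shift of this variable therefore preserves the property that an event has probability $o(1)$.

By Lemma 4.2, the sign of the final score is thus correct for the second subspace with probability $1-o(1)$. In other words, the events $\sqrt n\,\kappa(A)>s$ and $Y_T>2s/\pi+o(1)$ agree with probability $1-o(1)$. This holds for every $s$, and $Y_T$ is bounded in probability. The claim follows. $\square$

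## 6 Numerical values

Table 1 evaluates (17). Its entries are limits for $n\to\infty$, computed from the formula. They are not the outcome of experiments.

Table 1: Optimal error probability with $t$ projections, for Gaussian $A$ and $m=n/2$.

| $t$ | $\rho_t$ | $V(\rho_t)$ | error (%) |
|---|---|---|---|
| 0 | 0 | 1 | 50 |
| 1 | 0.637 | 0.0775 | 9.0 |
| 2 | 0.771 | 0.0244 | 5.0 |
| 3 | 0.837 | 0.0103 | 3.2 |
| 4 | 0.877 | 0.0051 | 2.3 |
| 5 | 0.903 | 0.0028 | 1.7 |
| 8 | 0.945 | 0.0007 | 0.84 |

By Corollary 5.3, the third column is the fraction of the limiting variance of the margin that remains unexplained. The vector $P_Ae$ alone accounts for about 92% of it.

## 7 Concluding remarks

For Gaussian systems at the threshold, a bounded number of projections nearly settles the status, although it almost never yields a solution or a certificate of infeasibility. Theorem 4.3 does not depend on how the vectors are chosen. The score can therefore be computed alongside the first $n^\gamma$ steps of any of the procedures in [4, 14, 15], before rescaling and without extra projections.

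Our proofs rely on the uniform distribution of $\mathcal N_A$. They do not cover the uniformly distributed entries used in [15], although Wendel's formula does. It is open whether (17) holds for that model too.

The exponent $\gamma$ that our proof gives is small, and we have not tried to optimize it. It would be interesting to know how large $t$ may be before the law $t^{-5/2}$ breaks down.
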